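# Flipping Huber's theorem: The most informative log-concave contamination of the Gaussian and its privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huber's density, Gaussian in the centre and Laplace in the tails, has the least Fisher information among contaminated Gaussians. The flipped Huber density reverses these roles and was proposed, on heuristic grounds, as a noise for differential privacy. We show that it solves the opposite extremal problem. Among log-concave densities that dominate $1-\tau$ times the Gaussian, it is the unique maximizer of Fisher information, and its information is the sharp bound on the Fisher matrix in every dimension. We then study the worst-case privacy of this class of noises. In one dimension, the worst case at every $\epsilon$ is an off-centre flipped Huber density. In all dimensions, flipped Huber noise is the worst case at $\epsilon=0$ and in the limit of many compositions. For large $\epsilon$, we determine the worst-case $\delta$ up to a factor independent of both $\epsilon$ and the dimension.

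## I. Introduction

Differential privacy (DP) is commonly enforced by adding noise to a query response, and the shape of the noise density governs both accuracy and privacy. Muthukrishnan and Kalyani [1] proposed the flipped Huber density, proportional to $e^{-\rho_\alpha(t)}$ at unit scale, where

$$\rho_\alpha(t)=\begin{cases}\alpha|t|, & |t|\le\alpha,\\ (t^2+\alpha^2)/2, & |t|>\alpha.\end{cases}$$

Their aim was to raise the Fisher information of Gaussian noise while retaining its tails. In this article, we ask whether any other log-concave modification of the Gaussian raises it further, and how much privacy such a modification can cost.

### A. Prior works

Huber [2], [3] minimized Fisher information over the densities $g\ge(1-\tau)\phi$, where $\phi$ is the standard Gaussian density and $\tau$ is the contamination level. The corresponding supremum is infinite, since the contamination may be a narrow spike. We are not aware of earlier work on the supremum under log-concavity.

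The function $\rho_\alpha$ is, up to scaling, Owen's reverse Huber penalty [4]. In [1], the Fisher information of its density is computed and shown to exceed the Gaussian value, and the one-dimensional privacy profile is derived. No extremal property is established there. Profiles of individual scalar log-concave noises are given in [5]–[7]. Work on optimal noise, such as [8]–[10], seeks the best privacy under a moment constraint. The link between Fisher information and privacy under many compositions appears in [8], and the norm of the Fisher matrix is used as a leakage measure in [11].

Upper bounds on Fisher information are related to reverse logarithmic Sobolev inequalities. The inequality of Eldan and Ledoux [12] involves a pointwise bound on the Laplacian of the log-density, which is infinite at the flipped Huber cusp. The inequality of [13] for log-concave densities controls the mean log-determinant of the Hessian, which does not bound Fisher information.

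### B. Motivation

The flipped Huber density was named for the appearance of its loss function. However, it is also a contaminated Gaussian: it equals a multiple of $\phi$ in the tails and lies above that multiple in the centre. Like Huber's density, it is log-concave. It is therefore natural to ask whether the two densities are opposite extremes of one class.

This class contains every log-concave density obtained by grafting additional mass onto a Gaussian. Treating such noise merely as a mixture gives a privacy bound with an additive term $\tau$ in $\delta$, whatever the value of $\epsilon$. A narrow spike shows that this term is unavoidable without log-concavity.

### C. Contributions

1. We prove that flipped Huber is the unique most informative log-concave contaminated Gaussian. In any dimension, we give the sharp bound on the sum of the $m$ largest eigenvalues of the Fisher matrix, for every $m$, with all equality cases (Theorem 5).
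2. We give necessary and sufficient conditions for the whole class to be $(\epsilon,\delta)$-DP, for every $\epsilon$ in one dimension (Theorem 6) and for $\epsilon=0$ in every dimension (Theorem 7).
3. We show that, uniformly in the dimension, the worst-case $\delta$ has order $\epsilon^{-1}e^{-k\epsilon/(2\mu)}$. Here $\mu$ is the ratio of sensitivity to noise scale and $k$ is a one-sided Huber threshold (Theorem 10).
4. We find the critical Rényi order of the class and its exact worst case under many compositions (Theorem 11).

### D. Basic notations

We write $[a]_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_1$ is the first coordinate vector. The standard Gaussian density on $\mathbb R^K$ is $\phi_K$. For $K=1$ we write $\phi$, with distribution function $\Phi$ and survival function $Q$. The distribution and survival functions of a scalar density $g$ are $G$ and $\overline G$. Differential entropy is $h(\cdot)$, and relative entropy is $D(\cdot\|\cdot)$. Throughout, $\tau\in(0,1)$ is fixed.

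### E. Organization of the paper

Section II collects the background, and Section III introduces the noise class. Section IV proves the extremal results and the privacy bounds. Section V evaluates the constants, Section VI treats composition and limitations, and Section VII concludes. Two proofs are deferred to the appendices.

## II. Background and essential definitions

### A. Differential privacy and additive noise

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{\mathcal M(\mathcal D)\in\mathcal E\}\le e^\epsilon\,\mathbb P\{\mathcal M(\mathcal D')\in\mathcal E\}+\delta$ for all neighbouring datasets $\mathcal D,\mathcal D'$ and all events $\mathcal E$.

We consider mechanisms that add $\gamma\mathbf T$ to a query of $\ell_2$-sensitivity $\Delta_2$. Here $\gamma>0$ is a scale and $\mathbf T$ has a positive density $g=e^{-\psi}$ on $\mathbb R^K$. Put $\mu=\Delta_2/\gamma$. For a shift $\mathbf d$, the privacy loss is $\zeta(\mathbf t)=\psi(\mathbf t+\mathbf d)-\psi(\mathbf t)$, and we set

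$$\delta_g(\epsilon;\mathbf d)=\int[g(\mathbf t)-e^\epsilon g(\mathbf t+\mathbf d)]_+\,d\mathbf t=\mathbb E\big[1-e^{\epsilon-\zeta(\mathbf T)}\big]_+ .\tag{1}$$

The mechanism is $(\epsilon,\delta)$-DP for every such query if and only if $\delta_g(\epsilon;\mathbf d)\le\delta$ whenever $\|\mathbf d\|\le\mu$ [5].

If $K=1$, $g$ is log-concave and $d>0$, then $\zeta$ is nondecreasing. Hence

$$\delta_g(\epsilon;d)=\sup_{t\in\mathbb R}\ \big\{\overline G(t)-e^\epsilon\,\overline G(t+d)\big\}.\tag{2}$$

This is nondecreasing in $d$. Applying (2) on lines parallel to $\mathbf d$ shows that, for log-concave noise in any dimension, only shifts with $\|\mathbf d\|=\mu$ need to be considered.

### B. Estimation formulation

The score is $\mathbf S=\nabla\psi(\mathbf T)$, and the Fisher matrix for location is $\mathcal I(g)=\mathbb E[\mathbf S\mathbf S^\top]$.

Huber's theorem [2], [3, Ch. 4] states that the least Fisher information among scalar densities $g\ge(1-\tau)\phi$ is

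$$\mathcal I_{\mathcal H}=(1-\tau)\big(2\Phi(k_{\mathcal H})-1\big),\qquad\text{where}\quad \frac{2\phi(k_{\mathcal H})}{k_{\mathcal H}}-2Q(k_{\mathcal H})=\frac{\tau}{1-\tau}.$$

It is attained by the log-concave density

$$g_{\mathcal H}(t)=(1-\tau)\,\phi(t)\exp\!\big(\tfrac12[\,|t|-k_{\mathcal H}]_+^2\big).\tag{3}$$

### C. Three classical results

Besides elementary facts on rearrangements, we use the following.

* *Prékopa's theorem* [14]. Marginals of log-concave densities are log-concave.
* *The logarithmic Sobolev inequality* [15]. A positive, locally Lipschitz density $p$ on $\mathbb R^n$ satisfies $2D(p\|\phi_n)\le\int p\,\|\nabla\log(p/\phi_n)\|^2$.
* *Gaussian isoperimetry* [16]. If a closed set has standard Gaussian measure at least $\Phi(z)$, its closed $r$-neighbourhood has measure at least $\Phi(z+r)$.

## III. Proposed noise class

### A. Log-concave contaminated Gaussians

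**Definition 2.** The class $\mathcal C_K(\tau)$ consists of the log-concave probability densities on $\mathbb R^K$ with $g\ge(1-\tau)\phi_K$. The *excess* of $g$ is the function $u\ge0$ defined by

$$g=(1-\tau)\,\phi_K\,e^{u^2/2}.$$

The class is invariant under orthogonal maps. By Prékopa's theorem, the $m$-dimensional marginals of its members lie in $\mathcal C_m(\tau)$.

**Definition 3.** The *radial flipped Huber density* on $\mathbb R^m$ is

$$g_m(\mathbf t)=(1-\tau)\,\phi_m(\mathbf t)\exp\!\big(\tfrac12[\alpha_m-\|\mathbf t\|]_+^2\big)\ \propto\ e^{-\rho_{\alpha_m}(\|\mathbf t\|)},\tag{4}$$

where $\alpha_m>0$ is the unique value giving unit mass.

Thus $g_m\in\mathcal C_m(\tau)$, and $g_1$ is the flipped Huber density. In (3), the excess is the distance to an interval. For $g_1$, it is the distance to the complement of an interval. With $\alpha=\alpha_1$, the formulas of [1] give

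$$\omega:=2\sqrt{2\pi}\,Q(\alpha)+\frac4\alpha\sinh\frac{\alpha^2}2=\frac{\sqrt{2\pi}}{1-\tau},\qquad \mathcal I_{\mathcal{FH}}:=\mathcal I(g_1)=1+\frac{4}{\alpha\omega}\Big(\frac{\alpha^2}{2}e^{\alpha^2/2}-\sinh\frac{\alpha^2}2\Big).\tag{5}$$

We also need to move the cusp. For $-\infty\le a<b\le\infty$, not both infinite, let

$$u_{a,b}(t)=[(t-a)\wedge(b-t)]_+,\qquad f_{a,b}=\phi\,e^{u_{a,b}^2/2}.$$

On $[a,b]$, the function $-\log f_{a,b}$ replaces the parabola $-\log\phi$ by the maximum of its tangents at the finite endpoints. Hence $f_{a,b}$ is log-concave. For finite endpoints,

$$f_{a,b}\big(\tfrac{a+b}2\big)=\frac{e^{-ab/2}}{\sqrt{2\pi}}.\tag{6}$$

Let $k>0$ be the unique solution of

$$\frac{\phi(k)}k-Q(k)=\frac\tau{1-\tau}.\tag{7}$$

Equivalently, $(1-\tau)f_{k,\infty}$ has unit mass.

**Definition 4.** For $c\in\mathbb R$, the *off-centre flipped Huber density* is $q_c=(1-\tau)f_{c-\alpha(c),\,c+\alpha(c)}$, where $\alpha(c)>0$ is the unique value giving unit mass. We also set $q_{\infty}=(1-\tau)f_{k,\infty}$ and $q_{-\infty}=(1-\tau)f_{-\infty,-k}$.

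All these densities lie in $\mathcal C_1(\tau)$, and $q_0=g_1$. As the cusp recedes, flipped Huber turns into a one-sided Huber density.

**Proposition 1.** *The map $c\mapsto q_c$ is continuous from $[-\infty,\infty]$ to $L^1(\mathbb R)$.*

The proof is in Appendix A.

### B. Features of the class

#### 1) Regularity

Members of the class may have unbounded curvature. Their scores are nevertheless controlled by their excess. The argument is the one behind Glaeser's inequality [17].

**Lemma 2.** *For $g\in\mathcal C_K(\tau)$, the excess $u$ is 1-Lipschitz, and $\|\nabla\psi(\mathbf t)-\mathbf t\|\le u(\mathbf t)$ almost everywhere.*

*Proof.* The function $\psi$ is finite and convex, and $u^2=\|\mathbf t\|^2-2\psi+\text{const}$. Let $\mathbf s$ be a subgradient of $\psi$ at $\mathbf t$. For every $\mathbf v$,

$$0\le u(\mathbf t+\mathbf v)^2\le u(\mathbf t)^2+2(\mathbf t-\mathbf s)^\top\mathbf v+\|\mathbf v\|^2 .$$

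The choice $\mathbf v=\mathbf s-\mathbf t$ gives $\|\mathbf s-\mathbf t\|\le u(\mathbf t)$. Substituting this back gives $u(\mathbf t+\mathbf v)^2\le(u(\mathbf t)+\|\mathbf v\|)^2$. ∎

The score therefore grows at most linearly, while a log-concave density decays at least exponentially. Consequently, the entropies and Fisher matrices below are finite. Moreover,

$$\mathbb E[S_i\,F(\mathbf T)]=\mathbb E[\partial_iF(\mathbf T)]\tag{8}$$

for every locally Lipschitz $F$ such that $F$ and $\partial_iF$ grow at most polynomially.

#### 2) Peakedness and entropy

Let $g^\#$ be the symmetric decreasing rearrangement of $g$. Its superlevel sets are centred balls with the same volumes as those of $g$.

**Lemma 3.** *Let $g\in\mathcal C_m(\tau)$. For every nondecreasing $\chi$ of polynomial growth,*

$$\int\chi(\|\mathbf t\|)\,g^\#(\mathbf t)\,d\mathbf t\ \ge\ \int\chi(\|\mathbf t\|)\,g_m(\mathbf t)\,d\mathbf t.\tag{9}$$

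*Moreover, $h(g)\ge h(g_m)$, with equality only if $g=g_m$.*

*Proof.* Rearrangement preserves pointwise order. By the Brunn–Minkowski inequality, it also preserves log-concavity. Thus $g^\#\in\mathcal C_m(\tau)$.

View $\log g^\#-\log g_m$ as a function of the radius. It is nonnegative on $[\alpha_m,\infty)$. It is concave on $[0,\alpha_m]$, where $\log g_m$ is affine. Hence there is $r_0\in[0,\alpha_m]$ such that it is negative below $r_0$ and nonnegative above $r_0$. Integrating $(\chi(\|\mathbf t\|)-\chi(r_0))(g^\#-g_m)\ge0$ gives (9).

Take $\chi$ to be the radial profile of $-\log g^\#$. Then

$$h(g)=h(g^\#)\ge-\int g_m\log g^\#=h(g_m)+D(g_m\|g^\#).$$

This proves the entropy bound, and equality forces $g^\#=g_m$.

In that case, fix $r\ge\alpha_m$ and consider the superlevel set of $g$ at the height that $g_m$ takes at radius $r$. This closed convex set contains the centred ball of radius $r$ and has the same volume, so it is that ball. It follows that $u=0$ outside the ball of radius $\alpha_m$. Lemma 2 gives $u\le[\alpha_m-\|\mathbf t\|]_+$, that is, $g\le g_m$. Both have unit mass, so they are equal. ∎

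## IV. Theoretical analysis

### A. The most informative density

Small entropy ordinarily gives a lower bound on Fisher information. Within our class, entropy also gives an upper bound. We spend the pointwise budget of Lemma 2 across all coordinates, and use the logarithmic Sobolev inequality to cancel the coordinates that are not being measured.

**Lemma 4.** *Let $g\in\mathcal C_K(\tau)$ and $1\le m\le K$. Split $\mathbf T=(\mathbf X,\mathbf Y)$ and $\mathbf S=(\mathbf S_x,\mathbf S_y)$ along $\mathbb R^m\times\mathbb R^{K-m}$, and let $p$ be the density of $\mathbf X$. Then*

$$\mathbb E\|\mathbf S_x\|^2\le m(2+\log2\pi)-2\log(1-\tau)-2h(p).\tag{10}$$

*Equality holds for $g=g_m\otimes\phi_{K-m}$.*

*Proof.* By Lemma 2 and the definition of $u$,

$$\mathbb E\|\mathbf S_x-\mathbf X\|^2+\mathbb E\|\mathbf S_y-\mathbf Y\|^2\le\mathbb E\,u(\mathbf T)^2=2D(g\|\phi_K)-2\log(1-\tau).\tag{11}$$

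Apply the logarithmic Sobolev inequality to the conditional density of $\mathbf Y$ given $\mathbf X$. Averaging and using the chain rule for relative entropy, we get

$$\mathbb E\|\mathbf S_y-\mathbf Y\|^2\ge2D(g\|\phi_K)-2D(p\|\phi_m).\tag{12}$$

Subtracting,

$$\mathbb E\|\mathbf S_x-\mathbf X\|^2\le2D(p\|\phi_m)-2\log(1-\tau).$$

By (8), the left side is $\mathbb E\|\mathbf S_x\|^2-2m+\mathbb E\|\mathbf X\|^2$. Also, $2D(p\|\phi_m)=-2h(p)+m\log2\pi+\mathbb E\|\mathbf X\|^2$. The second moments cancel, which gives (10).

For $g_m\otimes\phi_{K-m}$, we have $\mathbf S_y=\mathbf Y$ and $\|\mathbf S_x-\mathbf X\|=[\alpha_m-\|\mathbf X\|]_+=u(\mathbf T)$ almost surely. Thus (11) is an equality, and both sides of (12) vanish. ∎

**Theorem 5.** *Let $g\in\mathcal C_K(\tau)$, and let $\lambda_1\ge\dots\ge\lambda_K$ be the eigenvalues of $\mathcal I(g)$. For every $1\le m\le K$,*

$$\lambda_1+\dots+\lambda_m\le\operatorname{tr}\mathcal I(g_m),$$

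*with equality if and only if $g=g_m\otimes\phi_{K-m}$ in some orthonormal coordinates. In particular,*

$$\mathcal I_{\mathcal H}\,\mathrm{Id}\ \preceq\ \mathcal I(g)\ \preceq\ \mathcal I_{\mathcal{FH}}\,\mathrm{Id},\tag{13}$$

*and both constants are sharp in every dimension. The flipped Huber density is the unique maximizer of Fisher information in $\mathcal C_1(\tau)$.*

*Proof.* Choose the eigenvectors as coordinates, so that $\lambda_1+\dots+\lambda_m=\mathbb E\|\mathbf S_x\|^2$. The marginal $p$ lies in $\mathcal C_m(\tau)$, so $h(p)\ge h(g_m)$ by Lemma 3. By Lemma 4, the right side of (10) evaluated at $g_m$ equals $\operatorname{tr}\mathcal I(g_m)$. This proves the inequality and shows that $g_m\otimes\phi_{K-m}$ attains it.

If equality holds, then $p=g_m$ by Lemma 3. For $\|\mathbf x\|\ge\alpha_m$, the continuous nonnegative function $g(\mathbf x,\cdot)-(1-\tau)\phi_K(\mathbf x,\cdot)$ then has integral zero. So $u$ vanishes there, and Lemma 2 gives $u(\mathbf x,\mathbf y)\le[\alpha_m-\|\mathbf x\|]_+$. Hence $g\le g_m\otimes\phi_{K-m}$, and the two densities coincide.

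The upper bound in (13) is the case $m=1$. For the lower bound, the score of a scalar marginal is a conditional expectation of the corresponding component of $\mathbf S$. Jensen's inequality and Huber's theorem therefore apply. The lower constant is attained by $g_{\mathcal H}\otimes\phi_{K-1}$. ∎

**Remark 1.** Inequality (11) is a reverse logarithmic Sobolev inequality with no second-order hypothesis. It can be combined with Dembo's strengthening of the forward inequality, in the form [18, eq. (8)], to give

$$\sum_{i}(\lambda_i-1-\log\lambda_i)\le-2\log(1-\tau).\tag{14}$$

For small $\tau$, this yields only $\lambda_1\le1+2\sqrt\tau+O(\tau)$. Expanding (5) shows that the sharp bound is $\mathcal I_{\mathcal{FH}}=1+3\tau+o(\tau)$.

### B. Necessary and sufficient condition in one dimension

We now turn to privacy. Define the worst-case profile

$$\delta^{(K)}(\epsilon)=\sup_{g\in\mathcal C_K(\tau)}\delta_g(\epsilon;\mu\mathbf e_1).$$

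By orthogonal invariance, every noise in the class gives $(\epsilon,\delta)$-DP if and only if $\delta^{(K)}(\epsilon)\le\delta$. Appending Gaussian coordinates shows that $\delta^{(K)}$ is nondecreasing in $K$.

**Theorem 6.** *For all $\epsilon\ge0$ and $\mu>0$,*

$$\delta^{(1)}(\epsilon)=\max_{c\in[-\infty,\infty]}\delta_{q_c}(\epsilon;\mu).$$

*Thus every noise in $\mathcal C_1(\tau)$ gives $(\epsilon,\delta)$-DP if and only if every off-centre flipped Huber noise does.*

*Proof.* The maximum exists by Proposition 1. Fix $g\in\mathcal C_1(\tau)$ and put $H_c(t)=\int_{-\infty}^t(g-q_c)$. If $q_c=(1-\tau)f_{a,b}$, then

$$\{g<q_c\}=\{t:t-u(t)>a\}\cap\{t:t+u(t)<b\}.$$

By Lemma 2, both $t-u(t)$ and $t+u(t)$ are nondecreasing, so this set is an interval. If it is empty, then $g=q_c$ and $H_c=0$. Otherwise, $H_c$ is nondecreasing before the interval, decreasing on it, and nondecreasing after it. Since $H_c$ vanishes at $\pm\infty$,

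$$\text{there are no }t_1<t_2\text{ with }H_c(t_1)<0<H_c(t_2).\tag{15}$$

For $c=\infty$, the interval is empty or unbounded on the right, so $H_\infty\ge0$. Similarly, $H_{-\infty}\le0$.

Fix $t$. By Proposition 1 and the intermediate value theorem, there is $c$ with $H_c(t)+H_c(t+\mu)=0$. By (15), $H_c(t)\ge0\ge H_c(t+\mu)$. Therefore

$$\overline G(t)-e^\epsilon\,\overline G(t+\mu)\le\int_t^\infty q_c-e^\epsilon\int_{t+\mu}^\infty q_c\le\delta_{q_c}(\epsilon;\mu).$$

Taking the supremum over $t$ in (2) completes the proof. ∎

### C. Conditions in higher dimensions

In $K$ dimensions, the best test need not be a half-space, so Theorem 6 cannot simply be applied to a marginal.

#### 1) Exact condition at $\epsilon=0$

Here symmetrization removes the difficulty.

**Theorem 7.** *For every $K$ and $\mu>0$,*

$$\delta^{(K)}(0)=\int_{-\mu/2}^{\mu/2}g_1(t)\,dt.$$

*The value is attained by $g_1\otimes\phi_{K-1}$.*

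*Proof.* Given $g\in\mathcal C_K(\tau)$, let $\tilde g$ be obtained by symmetrically rearranging each section $g(\cdot,\mathbf y)$. This is a Steiner symmetrization of the convex epigraph of $\psi$. It preserves convexity and order and fixes $\phi_K$, so $\tilde g\in\mathcal C_K(\tau)$.

Let $\ell(\mathbf y,\lambda)$ be the length of the interval $\{x:g(x,\mathbf y)>\lambda\}$. The layer-cake formula gives

$$\delta_g(0;\mu\mathbf e_1)=\int\!\!\int_0^\infty\big(\mu\wedge\ell(\mathbf y,\lambda)\big)\,d\lambda\,d\mathbf y=\int_{-\mu/2}^{\mu/2}\tilde p(x)\,dx,$$

where $\tilde p$ is the first marginal of $\tilde g$. This marginal is an even member of $\mathcal C_1(\tau)$, so $\tilde p^\#=\tilde p$. Now apply (9) with $\chi(r)=\mathbb 1\{r>\mu/2\}$. Equality holds when $g=g_1\otimes\phi_{K-1}$. ∎

#### 2) Bounding the profile by tail quantities

For $g\in\mathcal C_K(\tau)$, put $B=T_1+u(\mathbf T)$. By Lemma 2,

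$$T_1-u(\mathbf T)\le S_1\le B.\tag{16}$$

**Lemma 8.** *Let $\epsilon>0$ and $s=\epsilon/\mu-\mu/2$. Then*

$$\delta_g(\epsilon;\mu\mathbf e_1)\le\frac{\mu^2}{\epsilon}\Big(2\,\mathbb P\{B>s\}+\tfrac14\,\mathbb E\big[2u(\mathbf T)-s\big]_+^2\Big).$$

*Proof.* We omit the argument $\mathbf T$. Let $w(z)=[1-e^{\epsilon-z}]_+$, so that $w+w'=\mathbb 1\{z>\epsilon\}$ for $z\neq\epsilon$. On $\{\zeta>\epsilon\}$, convexity gives

$$S_1+\partial_1\zeta=\partial_1\psi(\mathbf T+\mu\mathbf e_1)\ge\zeta/\mu>\epsilon/\mu.$$

Also, $\partial_1\zeta=0$ almost everywhere on $\{\zeta=\epsilon\}$. Using (1) and applying (8) twice,

$$\frac\epsilon\mu\,\delta_g(\epsilon;\mu\mathbf e_1)\le\mathbb E\big[w(\zeta)(S_1+\partial_1\zeta)\big]=\mathbb E\big[\mathbb 1\{\zeta>\epsilon\}\,\partial_1\zeta\big]=\mathbb E\big[S_1[\zeta-\epsilon]_+\big].\tag{17}$$

Since $u$ is nonnegative and 1-Lipschitz, $u(\mathbf t)^2-u(\mathbf t+\mu\mathbf e_1)^2\le2\mu\,u(\mathbf t)$. Hence

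$$\zeta=\mu T_1+\tfrac{\mu^2}2+\tfrac12\big(u(\mathbf T)^2-u(\mathbf T+\mu\mathbf e_1)^2\big)\le\mu B+\tfrac{\mu^2}2.\tag{18}$$

Thus $\zeta-\epsilon\le\mu(B-s)$, and the right side of (17) is at most

$$\mu\,\mathbb E\big[[S_1]_+[B-s]_+\big]=\mu\,\mathbb E\big[S_1[B-s]_+\big]+\mu\,\mathbb E\big[[-S_1]_+[B-s]_+\big].$$

By (8) and $\partial_1B\le2$, the first expectation on the right is at most $2\,\mathbb P\{B>s\}$. For the second, (16) and the AM–GM inequality give

$$[-S_1]_+[B-s]_+\le[u-T_1]_+\,[T_1+u-s]_+\le\tfrac14[2u-s]_+^2.$$

This proves the lemma. ∎

#### 3) Bounding the tails

Gaussian isoperimetry controls both quantities with no dependence on $K$. With $k$ as in (7), put

$$c_0=\frac{1-\tau}{k\sqrt{2\pi}},\qquad s_0=k+2+\frac2k .$$

**Lemma 9.** *For every $g\in\mathcal C_K(\tau)$ and $s\ge s_0$,*

$$\mathbb P\{B>s\}\le e\,c_0\,e^{-ks/2},\qquad \mathbb E\big[2u(\mathbf T)-s\big]_+^2\le\frac{8c_0}{k^2}\,e^{-ks/2}.$$

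The proof is in Appendix B.

#### 4) Overall condition

**Theorem 10.** *Let $\epsilon\ge\mu s_0+\mu^2/2$ and put*

$$\Xi(\epsilon)=c_0\,\frac{\mu^2}{\epsilon}\,\exp\!\Big(-\frac{k\epsilon}{2\mu}\Big).$$

*Then, for every $K$,*

$$\frac{k}{e(k+2\mu)}\,\Xi(\epsilon)\ \le\ \delta^{(1)}(\epsilon)\ \le\ \delta^{(K)}(\epsilon)\ \le\ 2\big(e+k^{-2}\big)\,e^{k\mu/4}\,\Xi(\epsilon).$$

*Proof.* The upper bound follows from Lemmas 8 and 9.

For the lower bound, set $b=\epsilon/\mu+2/k$ and $c=(k+b)/2$, and let $g=f_{k,b}/\int f_{k,b}$. Since $f_{k,b}\le f_{k,\infty}$, we have $g\ge(1-\tau)f_{k,b}$. In particular, $g\in\mathcal C_1(\tau)$.

For $t>c$, the score $\psi'(t)=\max(b,t)$ lies between $b$ and $b+t-c$. The first bound gives $\zeta(t)\ge b\mu=\epsilon+2\mu/k$. The second, with (6) and the Mills ratio bound $Q(b)/\phi(b)\ge b/(b^2+1)\geq 1/(b+1)$, gives

$$\overline G(c)\ge g(c)\int_0^\infty e^{-bz-z^2/2}\,dz\ge\frac{(1-\tau)\,e^{-kb/2}}{\sqrt{2\pi}\,(b+1)}.$$

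By (1), $\delta_g(\epsilon;\mu)\ge(1-e^{-2\mu/k})\,\overline G(c)$. The result follows from $1-e^{-2\mu/k}\ge2\mu/(k+2\mu)$ and $b+1\le2\epsilon/\mu$. ∎

Inverting these bounds, the least $\epsilon$ that is valid for the entire class satisfies

$$\epsilon=\frac{2\Delta_2}{k\gamma}\Big(\log\frac1\delta-\log\log\frac1\delta+O(1)\Big)\qquad(\delta\to0).$$

The $O(1)$ term is bounded in terms of $\tau$ and $\mu$ alone.

## V. Numerical illustration

Table I gives rounded values of the constants. They are not used in any proof.

**Table I.** Constants of the class $\mathcal C_K(\tau)$.

| $\tau$ | $\mathcal I_{\mathcal H}$ | $\mathcal I_{\mathcal{FH}}$ | Bound on $\lambda_1$ from (14) | $\alpha_1$ | $k$ |
|---|---|---|---|---|---|
| 0.01 | 0.94 | 1.03 | 1.21 | 0.42 | 1.72 |
| 0.05 | 0.80 | 1.16 | 1.52 | 0.72 | 1.16 |
| 0.10 | 0.67 | 1.32 | 1.80 | 0.91 | 0.90 |
| 0.25 | 0.42 | 1.86 | 2.49 | 1.27 | 0.55 |
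| 0.50 | 0.17 | 3.01 | 3.69 | 1.71 | 0.28 |

For example, a ten per cent contamination that keeps the density log-concave can raise the information in a given direction by at most about 32 per cent, in any dimension.

## VI. Application and discussions

### A. The class under composition

For $\Lambda>1$, the Rényi divergence of order $\Lambda$ between $g$ and its shift is $(\Lambda-1)^{-1}\log\mathbb E\,e^{(\Lambda-1)\zeta}$. Let $R_\Lambda(\mu)$ be its supremum over all $K$, all $g\in\mathcal C_K(\tau)$ and all $\|\mathbf d\|\le\mu$.

**Theorem 11.**

(i) *$R_\Lambda(\mu)$ is finite if $(\Lambda-1)\mu<k/2$, and infinite if $(\Lambda-1)\mu>k/2$.*

(ii) *For fixed $\Lambda$, as $\mu\to0$,*

$$R_\Lambda(\mu)=\tfrac12\,\Lambda\,\mathcal I_{\mathcal{FH}}\,\mu^2\,(1+o(1)).$$

*Flipped Huber noise attains this asymptotic value.*

*Proof.* Put $\theta=\Lambda-1$, and let (1) define $\delta_g$ for all real $\epsilon$.

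(i) Fubini's theorem and Markov's inequality give

$$\mathbb E\,e^{\theta\zeta}=\theta\Lambda\int_{\mathbb R}e^{\theta\epsilon}\,\delta_g(\epsilon;\mathbf d)\,d\epsilon,\qquad \mathbb E\,e^{\theta\zeta}\ge e^{\theta\epsilon}\,\delta_g(\epsilon;\mathbf d).$$

Finiteness follows from the identity, the bound $\delta_g\le1$ and the upper bound of Theorem 10. The other assertion follows from the inequality and the lower bound of Theorem 10, on letting $\epsilon\to\infty$.

(ii) It suffices to treat $\mathbf d=\mu\mathbf e_1$, since the upper bound obtained below increases with $\mu$. By Taylor's theorem, there is $C_\Lambda$ such that, for all real $z$,

$$\big|e^{\theta z}-1+\theta(e^{-z}-1)-2\theta\Lambda(1-e^{-z/2})^2\big|\le C_\Lambda|z|^3e^{\Lambda|z|}.$$

Convexity gives $\zeta\ge\mu S_1$. Together with (16) and (18), this yields $|\zeta|\le\mu(W+\mu/2)$, where $W=|T_1|+u(\mathbf T)$. Lemma 9, applied to $g$ and to its reflection, gives $\mathbb P\{W>s\}\le2e\,c_0e^{-ks/2}$ for $s\ge s_0$. Since $\mathbb E\,e^{-\zeta}=1$, for $\mu\le k/(4\Lambda)$ we obtain

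$$\mathbb E\,e^{\theta\zeta}=1+2\theta\Lambda\,\mathbb E(1-e^{-\zeta/2})^2+O(\mu^3),\tag{19}$$

with an implied constant depending only on $\tau$ and $\Lambda$.

By Minkowski's integral inequality and Theorem 5,

$$\mathbb E(1-e^{-\zeta/2})^2=\int\big(\sqrt{g(\mathbf t)}-\sqrt{g(\mathbf t+\mu\mathbf e_1)}\big)^2d\mathbf t\le\mu^2\!\int(\partial_1\sqrt g)^2\le\frac{\mu^2}4\,\mathcal I_{\mathcal{FH}}.$$

Hence $R_\Lambda(\mu)\le\frac12\Lambda\mathcal I_{\mathcal{FH}}\mu^2+O(\mu^3)$. For $g=g_1$, we have $\zeta/\mu\to S_1$ almost surely. Fatou's lemma in (19) then gives the matching lower bound. ∎

Rényi bounds add under adaptive composition [19]. Consider $n$ releases with $\mu=\mu_0/\sqrt n$, each using any member of the class in any dimension. Their worst-case Rényi divergence tends to $\frac12\Lambda\mathcal I_{\mathcal{FH}}\mu_0^2$, and repeated flipped Huber noise attains this limit.

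### B. Discussions

The flipped Huber mechanism satisfies zero-concentrated DP, as shown in [1]. By Theorem 11(i), no such guarantee holds uniformly over the class, however small $\tau$ is. Only a bounded range of Rényi orders survives, as in truncated concentrated DP [20]. The proof of Theorem 10 identifies the cause: a cusp placed far out in a tail.

Our results have three limitations.

* For $K>1$ and $\epsilon>0$, we have not proved that $\delta^{(K)}(\epsilon)=\delta^{(1)}(\epsilon)$. Theorem 10 bounds their ratio for large $\epsilon$, and exact equality remains open.
* The level $\tau$ refers to the whole noise vector. A product of $K$ flipped Huber densities of level $\tau$ has level $1-(1-\tau)^K$, so such products are better analysed by composition.
* The comparison holds $\tau$ and the Gaussian scale fixed. It does not assert that flipped Huber noise has the least variance at a prescribed $(\epsilon,\delta)$.

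## VII. Conclusions

The Huber and flipped Huber densities are the least and the most informative log-concave contaminated Gaussians, and their information values bound the Fisher matrix sharply in every dimension. The same class admits privacy guarantees that are free of the dimension and need no curvature assumption. Its worst cases at $\epsilon=0$, under many compositions, and throughout the scalar setting all belong to the flipped Huber family.

## Appendix A: Continuity of the off-centre family

We prove Proposition 1. The mass of $f_{a,b}$ strictly increases when $[a,b]$ is enlarged. If $|\alpha(c)-\alpha(c')|>|c-c'|$, one of the two corresponding intervals strictly contains the other, which contradicts equality of the masses. Thus $\alpha(\cdot)$ is 1-Lipschitz, and $q_c(t)$ is continuous in $c\in\mathbb R$ for each $t$.

The left endpoint $a(c)=c-\alpha(c)$ is therefore nondecreasing. It is smaller than $k$, since otherwise the interval would be strictly contained in $[k,\infty)$. As $c\to\infty$, the right endpoint tends to infinity and $a(c)$ tends to some $a_\infty\le k$. Hence $q_c\to(1-\tau)f_{a_\infty,\infty}$ pointwise. By Fatou's lemma, this limit has mass at most one, which forces $a_\infty=k$.

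The case $c\to-\infty$ is symmetric. Scheffé's lemma turns pointwise convergence of densities into $L^1$ convergence. ∎

## Appendix B: Dimension-free tail bounds

We prove Lemma 9.

*Step 1: Reduction to one dimension.* Let $\mathbf Z\sim\phi_K$ and $Z\sim\phi$. Let $F$ be the distribution function of $u(\mathbf Z)$, and put

$$U(z)=\inf\{r:F(r)\ge\Phi(z)\}.$$

Then $U$ is nonnegative and nondecreasing, and $U(Z)$ has the law of $u(\mathbf Z)$. Since $u$ is 1-Lipschitz, Gaussian isoperimetry gives $F(U(z)+r)\ge\Phi(z+r)$ for $r\ge0$. Hence $U$ is 1-Lipschitz.

The function $g^\circ=(1-\tau)\phi\,e^{U^2/2}$ is thus a probability density. Let $V\sim g^\circ$ and $B^\circ=V+U(V)$. Then $U(V)$ has the law of $u(\mathbf T)$. Moreover, for every $b$,

$$\mathbb E[B-b]_+\le\mathbb E[B^\circ-b]_+.\tag{20}$$

To see this, write, for $r\ge0$,

$$e^{r^2/2}[x+r-b]_+=\int_{\mathbb R}\mathbb 1\{x>\xi\}\,\chi_\xi(r)\,d\xi,\qquad\chi_\xi(r)=e^{r^2/2}\,\mathbb 1\{r>b-\xi\}.$$

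Each $\chi_\xi$ is nonnegative and nondecreasing on $[0,\infty)$. The Hardy–Littlewood rearrangement inequality gives

$$\mathbb E\big[\mathbb 1\{Z_1>\xi\}\,\chi_\xi(u(\mathbf Z))\big]\le\mathbb E\big[\mathbb 1\{Z>\xi\}\,\chi_\xi(U(Z))\big].$$

Integrating over $\xi$ and multiplying by $1-\tau$ gives (20).

*Step 2: The scalar tail.* We claim that

$$\mathbb P\{B^\circ>b\}\le c_0\,e^{-kb/2}\qquad\text{for }b\ge k+2.\tag{21}$$

The map $z\mapsto z+U(z)$ is an increasing bijection of $\mathbb R$. Let $z_1+U(z_1)=b$ and put $a=z_1-U(z_1)$, so that $z_1=(a+b)/2$. The Lipschitz property gives $U(z)\le z-a$ for $z\ge z_1$, and $U(z)\ge[z-a]_+$ for $z\le z_1$.

If $a\ge k$, the first of these bounds yields

$$\mathbb P\{V>z_1\}\le(1-\tau)\int_{z_1}^\infty f_{a,\infty}=\frac{(1-\tau)\,e^{-ab/2}}{a\sqrt{2\pi}}\le c_0\,e^{-kb/2}.$$

If $a<k$, the second yields

$$\mathbb P\{V>z_1\}\le1-(1-\tau)M(a),\qquad M(a)=\int_{-\infty}^{(a+b)/2}f_{a,\infty}.$$

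By (7), $1-(1-\tau)M(k)=c_0e^{-kb/2}$. It remains to show that $M$ is nonincreasing on $(-\infty,k]$. With $\beta=(b-a)/2\ge1$, differentiation gives

$$M'(a)=f_{a,\infty}(a+\beta)\,\big(\tfrac12-J\big),\qquad J=\int_0^\beta r\,e^{a(\beta-r)}\,dr.$$

For $a\ge0$, we have $J\ge\beta^2/2\ge1/2$. For $a<0$, put $x=|a|\beta$. The inequality $e^{-x}\ge(2-x)/(2+x)$ gives

$$J=\frac{x-1+e^{-x}}{a^2}\ge\frac{\beta^2}{2+x}\ge\frac12,$$

where the last step uses $2\beta^2-x=\beta b\ge2$. Thus $M'\le0$, and (21) follows.

*Step 3: The first bound.* Let $s\ge s_0$, so that $s-2/k\ge k+2$. By Markov's inequality, (20) and (21),

$$\mathbb P\{B>s\}\le\frac k2\,\mathbb E\Big[B-s+\frac2k\Big]_+\le\frac k2\int_{s-2/k}^\infty c_0\,e^{-kb/2}\,db=e\,c_0\,e^{-ks/2}.$$

*Step 4: The second bound.* We first show that $U(z)\le z$ whenever $2U(z)>s_0$. Suppose that $r=U(z_2)>z_2$. Monotonicity and the Lipschitz property give $U(z)\ge z$ on $[0,r]$. Hence

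$$\frac12+\frac r{\sqrt{2\pi}}\le\int\phi\,e^{U^2/2}=\frac1{1-\tau}=\frac12+\frac1{\sqrt{2\pi}}\Big(\int_0^ke^{-z^2/2}\,dz+\frac{e^{-k^2/2}}k\Big).$$

The last integral is at most $k\wedge\sqrt{\pi/2}$. So $2r\le k+\sqrt{\pi/2}+2/k<s_0$, as required.

For $s\ge s_0$, it follows that $[2U(V)-s]_+\le[B^\circ-s]_+$. By (21),

$$\mathbb E\big[2u(\mathbf T)-s\big]_+^2\le\mathbb E[B^\circ-s]_+^2\le\int_s^\infty2(b-s)\,c_0\,e^{-kb/2}\,db=\frac{8c_0}{k^2}\,e^{-ks/2}.$$

This completes the proof. ∎
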